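# How far ahead must a coupling on the $n$-simplex look?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pairwise Gibbs sampler on the $n$-simplex mixes in order $n\log n$ steps, while its Markovian couplings need order $n^2$. We find the order of the best coupling time when the coupling may see the next $L$ pairs of coordinates to be updated. Uniformly in $L$, it is $n\log n+n^2(1-2L/n)_+^4$. The upper bound comes from steering the difference between the two chains through a changing, barely subcritical random graph. The same formula holds for Kac's walk on the sphere.

## 1. Introduction

How much of the future does a coupling need to see in order to find the mixing time of a Markov chain? Some coupling always gives the right answer [8], but it may depend on the entire trajectory. Markovian couplings use no information about the future, and they can be much too slow. Couplings that look ahead have been built for colourings [9] and proposed for random transpositions [6]. This paper treats the amount of lookahead as a parameter, and determines its effect for one basic chain.

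The chain is the Gibbs sampler on $\Delta_n=\{X\in\mathbb R^n: X[i]\ge0,\ \sum_iX[i]=1\}$. Step $t$ uses a uniform pair $e_t=\{i<j\}$ and an independent uniform $\lambda_t\in[0,1]$, and sets
$$X_t[i]=\lambda_t\bigl(X_{t-1}[i]+X_{t-1}[j]\bigr),\qquad X_t[j]=(1-\lambda_t)\bigl(X_{t-1}[i]+X_{t-1}[j]\bigr).$$
The other coordinates do not change, and the uniform distribution is stationary.

Aldous bounded the mixing time by $O(n^2\log n)$ with a coupling [1, Section 13.1.4]. Smith [17] obtained the correct order $n\log n$. His coupling first contracts the distance between the chains, and then reveals enough future pairs to form a connected graph on the coordinates, which takes order $n\log n$ pairs. He also noted, following [5, Lemma 8], that Markovian couplings need order $n^2$ steps. The same construction, again with a connected graph of future updates, has since been applied to other Gibbs samplers [16], to Kac's walk on the sphere [13], and to the KMP process on general graphs [7]. Jain and Mizgerd [10] recently proved cutoff for Kac's walk from a coordinate vector by other methods.

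As far as we know, the range between no lookahead and lookahead $n\log n$ has not been studied. The closest result in spirit is due to Berestycki and Şengül [3]. They show that the coarse Ricci curvature of $cn/2$ random transpositions changes behaviour at $c=1$, when a giant component appears. Our threshold is also near $n/2$, but it lies on the subcritical side, well outside the critical window.

Let $X_t$ start from a point $x$. Let $Y_t$ be a stationary copy of the chain, driven by $(e'_t,\lambda'_t)$. We say that a coupling has *lookahead $L$* if there is a filtration $(\mathcal F_t)_{t\ge0}$ with the following properties.

* **(L1)** The states $X_t,Y_t$, the variables $\lambda_s,\lambda'_s$ for $s\le t$, and the pairs $e_s,e'_s$ for $s\le t+L$ are $\mathcal F_t$-measurable.
* **(L2)** Each of $(e_{t+L+1},\lambda_{t+1})$ and $(e'_{t+L+1},\lambda'_{t+1})$ is independent of $\mathcal F_t$.

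In other words, each chain carries a queue of its next $L$ pairs, and the enlarged chains are coupled one step at a time. The two chains may use different pairs. Lookahead $0$ gives the Markovian (co-adapted) couplings, and the coupling of [17] has lookahead of order $n\log n$.

Put $\tau=\min\{t:X_t=Y_t\}$. Let $T_n(L)$ be the least $T$ such that, for every $x$, some coupling with lookahead $L$ has $P[\tau>T]\le\frac14$.

**Theorem 1.1 (Coupling time with lookahead).** *There are absolute constants $c,C>0$ such that, for all large $n$ and all $L\ge0$,*
$$c\Bigl(n\log n+n^2\Bigl(1-\frac{2L}n\Bigr)_+^4\Bigr)\le T_n(L)\le C\Bigl(n\log n+n^2\Bigl(1-\frac{2L}n\Bigr)_+^4\Bigr).$$

Thus lookahead $0.49n$ gains only a constant factor over a Markovian coupling, while lookahead $n/2$ already gives the order of the mixing time. In between, $L=n/2-n^a$ with $\frac34<a<1$ gives order $n^{4a-2}$. Moreover,
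$$T_n(L)=O(n\log n)\quad\text{if and only if}\quad L\ge \frac n2-O\bigl(n^{3/4}(\log n)^{1/4}\bigr).$$
At this threshold the visible pairs are very far from connecting the coordinates: their largest component has $O(\sqrt{n\log n})$ vertices.

The case $L\ge Cn\log n$ of the theorem is the result of [17]. The case $L=0$ is essentially known too, and there our coupling amounts to Aldous' greedy coupling run after Smith's contraction stage.

Section 2 sets up notation and outlines the argument. Sections 3 and 4 prove the upper bound, and Section 5 proves the lower bound. Section 6 treats Dirichlet samplers and Kac's walk.

## 2. Notation, basic lemmas and strategy

Throughout, $n$ is large, and $c,C$ are positive absolute constants whose values may change. We write $\mathbf 1_i$ for the $i$th basis vector, and $w(S,X)=\sum_{i\in S}X[i]$ for $S\subset[n]$. The component of a vertex $v$ in a graph $\Gamma$ is $\Gamma[v]$.

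Let $G(a,b]$ be the graph on $[n]$ with edges $e_{a+1},\dots,e_b$, and set
$$G_t=G(t,t+L],\qquad G_t^+=G(t,t+L+1].$$
A *walker* is an adapted sequence of vertices $v_t$ such that $v_t$ and $v_{t+1}$ always lie in the same component of $G_t^+$. For the upper bound, "adapted" means that $v_t$ is a function of $e_1,\dots,e_{t+L}$ and of independent auxiliary randomness. For the lower bound, it refers to the filtration of a given coupling.

Start one walker at each vertex. Let $g_n(L)$ be the infimum, over all strategies, of the expected time until they all stand on one vertex. This is nonincreasing in $L$. Walkers that have met will move together, and we call such a group a *pile*.

**Lemma 2.1 (Gathering without lookahead).** $g_n(L)\le(n-1)^2$.

*Proof.* Merge two piles whenever $e_{t+1}$ joins their positions, and make no other moves. The expected time is $\sum_{m=2}^n\binom n2/\binom m2=(n-1)^2$. ∎

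We will need some classical facts about random trees. A Galton–Watson tree with Poisson$(\mu)$ offspring, $\mu\le1$, has $m$ vertices with probability
$$p_m(\mu)=e^{-\mu m}(\mu m)^{m-1}/m!.$$
Given its size, and with its vertices labelled at random, it is a uniform rooted tree; see, for example, [2]. Write $p_m=p_m(1)$. By Stirling's formula, $p_m\le(2\pi)^{-1/2}m^{-3/2}$, and the ratio of the two sides tends to $1$.

**Lemma 2.2 (Cutting a uniform tree).** *Consider a uniform tree on $k$ labelled vertices.*

1. *If a uniform edge is removed, then, given their vertex sets, the two pieces are independent uniform trees.*
2. *For $k/2\le j<k$, the expected number of edges whose removal leaves a larger piece of size $j$ is at most $kp_jp_{k-j}/p_k$.*
3. *The expected sum of the distances from a given root to all vertices is at most $\sqrt{\pi/2}\,k^{3/2}$.*

*Proof.* Two trees on complementary sets of sizes $j$ and $k-j$ can be joined in $j(k-j)$ ways, whatever their shapes. This gives (1). With Cayley's formula, it also bounds the expectation in (2) by
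$$\binom kj\frac{j^{j-1}(k-j)^{k-j-1}}{k^{k-2}}=\frac{kp_jp_{k-j}}{p_k}.$$
By [12], a uniform vertex is at distance at least $j$ from the root with probability $\prod_{i=1}^j(1-i/k)\le e^{-j^2/(2k)}$. Summing over $j\ge1$ gives (3). ∎

Here is an informal outline of the proof. Put $\varepsilon=1-2L/n$, and think of the entries of $X_t-Y_t$ as charges. Once the charges are tiny, a coupling can move them along any visible edge at almost no cost, and no coupling can remove them except by bringing them together. So coupling is essentially the problem of gathering walkers.

The large components of $G_t$ have about $\varepsilon^{-2}$ vertices. Two given components of that size are joined at rate about $\varepsilon^{-4}n^{-2}$, which explains the term $n^2\varepsilon^4$. However, such components hold only a fraction of order $\varepsilon$ of the vertices, and they break up quickly.

For the upper bound, we show that a walker can nevertheless stay in such components for a positive fraction of the time. For the lower bound, we show that it cannot do better, even though components larger by a logarithmic factor exist. Related dynamics on critical random graphs, without steering, are studied in [14, 15].

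The following symbols keep their meaning once introduced:

* $\varepsilon$, the distance of the visible graph from criticality;
* $k$ and $M$, the sizes of a walker's core and of its satellites, and $r=M/k$;
* $K$, the core size that a walker aims for;
* $W_t$, the component of a walker in $G_t$;
* $N_t$, the number of charged components of $G_t$.

## 3. The coupling

In the *proportional coupling*, both chains use the same $e_t$ and $\lambda_t$. We take our first stage directly from Smith.

**Lemma 3.1 (Burn-in; [17, Lemma 3.1]).** *Under the proportional coupling, $E\|X_t-Y_t\|_2^2\le2n^{-d}$ for all $t\ge\frac32dn\log n$.*

The second stage is a version of the subset coupling of [17], in which the corrections are chosen by walkers.

**Lemma 3.2 (Gathering implies coupling).** $T_n(L)\le C\bigl(n\log n+g_n(\min(L,n))\bigr)$.

*Proof.* Both chains use the same pairs throughout. Run the proportional coupling for $\lceil45n\log n\rceil$ steps, reset the clock to $0$, and put $D_0=X_0-Y_0$. Since $\|D_0\|_1^2\le n\|D_0\|_2^2$, Lemma 3.1 gives
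$$P\bigl[\|D_0\|_1>n^{-14}\bigr]\le2/n.$$

Let $L_0=\min(L,n)$ and $g=g_n(L_0)$. Choose walkers $v^p_t$ with lookahead $L_0$ and $v^p_0=p$, for $p\in[n]$, which gather at a time $\gamma$ with $E\gamma\le2g$ and then stand still. Put $T=\lceil20g\rceil+n$. Then $P[\gamma+L_0>T]\le\frac1{10}$, and $T\le n^3$ by Lemma 2.1.

For $e_s=\{i<j\}$, let $u_s=\mathbf 1_i-\mathbf 1_j$. Routing each move along a simple path gives
$$\mathbf 1_{v^p_t}-\mathbf 1_{v^p_{t+1}}=\sum_{s=t+1}^{t+L_0+1}a_p(t,s)\,u_s,\qquad a_p(t,s)\in\{0,\pm1\}.$$
Set $a_p(t,s)=0$ for all other $s$, and define
$$f_s=\sum_p\sum_{t<s}D_0[p]\,a_p(t,s),\qquad D_t=D_0-\sum_{s\le t}f_su_s .$$
The vector $D_t$ does not depend on the pairs after $e_{t+L_0}$, and $\|D_t\|_\infty\le(1+t^2)\|D_0\|_1$. If $t\ge\gamma+L_0$ and the walkers gather at $v$, then the sum telescopes:
$$D_t=D_0-\sum_pD_0[p](\mathbf 1_p-\mathbf 1_v)=\Bigl(\sum_pD_0[p]\Bigr)\mathbf 1_v=0 .$$

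We try to maintain $X_t-Y_t=D_t$. Suppose this holds at time $t-1$. Let $e_t=\{i<j\}$ and $y_t=Y_{t-1}[i]+Y_{t-1}[j]$. Given the pairs and the past, $Y_t[i]$ must be uniform on $[0,y_t]$, and $X_t[i]-D_t[i]$ must be uniform on $[-D_t[i],\,y_t+D_t[j]]$. These laws are within $2\|D_t\|_\infty/y_t$ in total variation, and we couple them maximally. If the two variables agree, then $X_t-Y_t=D_t$. If they do not, we declare failure and use the proportional coupling from then on.

Each of $\lambda_t,\lambda'_t$ is uniform given all the pairs and the past, and is generated without looking beyond $e_{t+L}$. So this coupling has lookahead $L$.

The variable $y_t$ has the Beta$(2,n-2)$ law, and therefore $E[1/y_t]=n-1$. Hence the probability that $\|D_0\|_1\le n^{-14}$ and a failure occurs by time $T$ is at most $n^3\cdot4n^{-8}\cdot n$. Altogether,
$$P[X_T\ne Y_T]\le\tfrac1{10}+2n^{-1}+4n^{-4}\le\tfrac14 .\qquad∎$$

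## 4. Gathering the walkers

This section proves the following estimate.

**Lemma 4.1 (Fast gathering).** *There are absolute constants $\delta,C_1>0$ such that, if $C_1n^{-1/4}\le\varepsilon\le\delta$ and $L\ge(1-\varepsilon)n/2$, then*
$$g_n(L)\le C(n\log n+n^2\varepsilon^4).$$

The small constant $\delta$ will be fixed in Lemma 4.3. Set
$$\ell=1-2\varepsilon,\qquad\beta=\frac{\lfloor(1-\varepsilon)n\rfloor}{n},\qquad\mu=\beta\ell,\qquad K=\delta\varepsilon^{-2}.$$
Then $1-4\varepsilon\le\mu\le1-2\varepsilon$ and $K\ge1/\delta$.

We first steer one walker on an infinite tree, in continuous time $s\in[0,\delta]$. Every vertex carries an independent Poisson process of rate $\beta$ on $[0,\infty)$. Each point of this process is the *stamp* of an edge to a new child. An edge is *open* at time $s$ if its stamp lies in $[s,s+\ell]$, and it *expires* when $s$ reaches its stamp.

The *fresh tree* of a vertex at time $s$ consists of that vertex and its descendants along open edges. If none of it has been examined before, it is a Poisson$(\mu)$ Galton–Watson tree, with independent stamps uniform on $[s,s+\ell]$.

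The walker stands in a tree called its *core*. It also keeps a list of rooted trees called *satellites*, each joined to the core by an open edge at its root. At time $0$ the core is the fresh tree of the starting vertex, and there are no satellites. Let $k$ be the size of the core, let $M$ be the total size of the satellites, and put $r=M/k$. The rules are as follows.

* **(R1)** Suppose that $k\le K$, and that an edge opens from a vertex $u$ of the core or of a satellite to a child $z$. Examine the fresh tree of $z$, and let $m$ be its size. If $m>k$, move to this tree, make it the core, and discard everything else. If $m\le k$ and $u$ is in the core, add the tree as a satellite. Otherwise discard it.
* **(R2)** When an edge of the core expires, cross to the larger piece, breaking ties at random. Keep only that piece and the satellites joined to it.
* **(R3)** When an edge of a satellite expires, discard the part that is cut off from its root.

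The edges joining satellites to the core have stamps at least $\ell>\delta$, so they do not expire. There are no satellites while $k>K$. Rule (R2) follows the locally largest fragment, a device familiar from growth-fragmentations [4]. The purpose of the satellites is to raise the rate at which a larger core is found.

Let $\mathcal H_s$ record the times and types of the events up to time $s$, and the sizes of the trees involved, but not their shapes.

**Lemma 4.2 (Uniformity).** *Given $\mathcal H_s$, the following objects are independent and have the stated laws, after random labelling. The core is a uniform tree, and each satellite is a uniform rooted tree. Each satellite is joined to a uniform vertex of the core. The remaining edges of a tree examined at time $s_0$ have independent stamps, uniform on $(s,s_0+\ell]$.*

*Proof.* This holds at time $0$. While it holds, the rate of each type of event depends only on $\mathcal H_s$. So the absence of events reveals only that the remaining stamps exceed the current time.

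In (R1), the fresh tree has not been examined before, and $u$ is uniform in the core when it belongs to the core. In (R2) and (R3), the expiring edge is uniform in its tree, so Lemma 2.2(1) applies. Finally, given that the core shrinks from size $k$ to size $j$, each satellite is kept independently with probability $j/k$. A satellite that is kept is joined to a uniform vertex of the new core. ∎

In particular, each edge of the core or of a satellite expires at a rate that does not depend on the shapes and is at most $1/(\ell-\delta)$.

The key step is a drift estimate for
$$V=k^{-1/2}\bigl(1-\psi(r)\bigr),\qquad\text{where}\quad\psi(r)=\frac r{7+3r}.$$
Note that $\frac23k^{-1/2}\le V\le k^{-1/2}$. Also, $\psi$ is increasing and concave with $\psi(0)=0$, so
$$\psi(\xi r)\ge\xi\psi(r)\qquad(0\le\xi\le1).\tag{4.1}$$
Let $\mathcal A$ be the drift of $V$ with respect to $\mathcal H_s$, that is, the sum of its possible jumps weighted by their rates.

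**Lemma 4.3 (Drift).** *There are absolute constants $\delta,c_0>0$ such that, for $\varepsilon\le\delta$,*
$$\mathcal A\le-c_0(1+r)\quad\text{if }1/\delta\le k\le K,\qquad\qquad\mathcal A\le1\quad\text{if }k>K.$$

*Proof.* In this proof, $o(1)$ denotes a quantity that tends to $0$ as $\delta\to0$, uniformly in everything else. Write $\psi=\psi(r)$.

Suppose first that $1/\delta\le k\le K$. We have $p_m(\mu)=\mu^{-1}(\mu e^{1-\mu})^mp_m$ and $e^{-(1-\mu)^2}\le\mu e^{1-\mu}\le1$. Since $\varepsilon^2\le\delta/k$, this gives
$$e^{-16\delta m/k}p_m\le p_m(\mu)\le\frac{p_m}{1-4\delta}.\tag{4.2}$$
We bound the contribution of each of the four kinds of jump to $\sqrt{2\pi}\,\mathcal A$.

*A new core.* A core of size $m>k$ is found at rate $\beta k(1+r)p_m(\mu)$, and $V$ then becomes $m^{-1/2}$. By (4.2) and Stirling's formula, the contribution is
$$(1+r)\Bigl(\int_1^\infty\bigl(x^{-1/2}-1+\psi\bigr)x^{-3/2}\,dx+o(1)\Bigr)=(1+r)\bigl(2\psi-1+o(1)\bigr).$$

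*A new satellite.* A satellite of size $m\le k$ is added at rate $\beta kp_m(\mu)$. With $A=7+3r$, we have
$$\psi(r+x)-\psi(r)=\frac{7x}{A(A+3x)}.$$
So the contribution is
$$-\int_0^1\frac{7x^{-1/2}}{A(A+3x)}\,dx+o(1)\le-\frac{14}{A(A+1)}+o(1).$$
The last step is Jensen's inequality for the density $\frac12x^{-1/2}$ on $[0,1]$, whose mean is $\frac13$.

*An expiry in the core.* Let $x=j/k\in[\frac12,1)$. By Lemma 2.2(2), the core shrinks to size $j$ at rate at most
$$(1+o(1))(2\pi k)^{-1/2}\bigl(x(1-x)\bigr)^{-3/2}.$$
The fraction $\xi$ of the satellite mass that is kept has mean $x$, and the new value of $r$ is at least $\xi r$. By (4.1), the mean change in $V$ is at most
$$k^{-1/2}\bigl[x^{-1/2}(1-x\psi)-(1-\psi)\bigr]\le k^{-1/2}(1+\psi)(x^{-1/2}-1).$$
Summing over $j$, the contribution is at most $(1+\psi)J+o(1)$, where
$$J=\int_{1/2}^1\frac{x^{-1/2}-1}{(x(1-x))^{3/2}}\,dx .$$
An antiderivative of $(x(1-x))^{-3/2}$ is $2(2x-1)/\sqrt{x(1-x)}$. Integrating by parts and substituting $x=1-u^2$ gives
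$$J=2\int_0^{1/\sqrt2}\frac{1-2u^2}{(1-u^2)^2}\,du=3\log(1+\sqrt2)-\sqrt2=1.22990\ldots<1.23 .$$

*An expiry in a satellite.* By (4.1), losing $z$ vertices increases $V$ by at most $k^{-1/2}\psi z/M$. The sum of $z$ over the edges of a satellite is the sum of the distances from its root. By Lemma 2.2(3), the mean of this sum over all satellites is at most $\sqrt{\pi/2}\,M^{3/2}$. So the contribution is at most $(1+o(1))\pi\psi\sqrt r$.

Adding the four terms gives $\sqrt{2\pi}\,\mathcal A\le F(r)+o(1)(1+r)$, where
$$(7+3r)F(r)=-(1+r)(7+r)-\frac{14}{8+3r}+J(7+4r)+\pi r^{3/2}.$$
Now $J<1.23$ and $\pi r^{3/2}\le r^2+\frac{\pi^2}4r\le r^2+2.47r$. Therefore
$$(7+3r)F(r)\le1.61-0.6r-\frac{14}{8+3r}=3.21-\frac{8+3r}5-\frac{14}{8+3r}\le3.21-2\sqrt{2.8}<-0.13 .$$
So $F(r)/(1+r)$ is continuous and negative on $[0,\infty)$. It tends to $-\frac13$ at infinity, and hence it is bounded above by a negative constant. Taking $\delta$ small proves the first claim.

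If $k>K$, then $r=0$ and only expiries in the core occur. Our bound for those used only $k\ge1/\delta$, so $\sqrt{2\pi}\,\mathcal A\le J+o(1)$. This proves the second claim. ∎

The satellites are needed here. Without them, the same calculation for $k^{-1/2}$ gives $J-1>0$.

From now on $\delta$ is fixed. Call a vertex *used* once it has been found in an examined fresh tree. Let $\zeta$ be the minimum of $\delta$ and the first time at which $k<1/\delta$. Given a budget $B$, the walker *retires* at time $\zeta$, or earlier if the number of used vertices reaches $B$. It is *ready* at time $s$ if it has not retired and $k>K$.

**Lemma 4.4 (Time spent ready).** *There are absolute constants $c_1,C_2>0$ such that, with $B=\lceil C_2\varepsilon^{-3}\rceil$,*
$$\int_0^\delta P[\text{the walker is ready at time }s]\,ds\ge c_1 .$$

*Proof.* First run the process without a budget. Satellites have size at most $K$ and arrive at rate at most $K$, so the expected number of events is finite. Put $\Theta=\int_0^\zeta\mathbf 1\{k>K\}\,ds$. Dynkin's formula and Lemma 4.3 give
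$$E\Bigl[V_\zeta+c_0\int_0^\zeta(1+r)\mathbf 1\{k\le K\}\,ds\Bigm|\mathcal H_0\Bigr]\le V_0+E[\Theta\mid\mathcal H_0].\tag{4.3}$$
The integral is at least $\zeta-\Theta$. Also, either $\zeta=\delta$ or $V_\zeta\ge\frac23\delta^{1/2}$. With $a=\min(c_0\delta,\frac23\delta^{1/2})$, it follows that
$$(1+c_0)E[\Theta\mid\mathcal H_0]\ge a-V_0 .$$
With probability at least $c$, the initial core has more than $4/a^2$ vertices, and then $V_0\le a/2$. Hence $E\Theta\ge2c_1$ for some absolute $c_1>0$.

Let $U$ be the number of vertices used by time $\zeta$. Fresh trees have mean size $1/(1-\mu)\le1/(2\varepsilon)$. They are examined at rate at most $K(1+r)\mathbf 1\{k\le K\}$. The right side of (4.3) is at most $2$, so
$$EU\le\frac1{2\varepsilon}\Bigl(1+\frac{2K}{c_0}\Bigr)\le C\varepsilon^{-3}.$$
Choose $C_2$ so that $P[U\ge B]\le c_1$. The time spent ready is at least $\Theta\mathbf 1\{U<B\}$, and $\Theta\le1$, so its mean is at least $c_1$. ∎

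We now return to the graphs $G_t$. Put $\rho=K^2/n$ and $Q=\lfloor c_2n\varepsilon^4\rfloor$, where $c_2>0$ is small enough that
$$QB\le\varepsilon n,\qquad Q\rho\le\tfrac14 .$$
Choose $C_1$ in Lemma 4.1 so that $Q\ge2$. Then $\rho\ge c/Q$.

**Lemma 4.5 (One round).** *Suppose there are $m\ge2$ piles at given distinct vertices. There is a strategy, lasting $n$ steps and looking only at $e_1,\dots,e_n$, which reduces the number of piles by at least $c\min(m,m^2/Q)$ in expectation.*

*Proof. Continuous time.* Use the auxiliary randomness to give $e_1,e_2,\dots$ increasing stamps that form a Poisson process of rate $(n-1)/2$. The stamps of the different pairs are then independent Poisson processes of rate $1/n$. Define open edges as above.

Call the stamps *good* if $[0,\delta+\ell]$ contains fewer than $n$ of them, and each interval $[s,s+\ell]$ with $s\le\delta$ contains at most $L$. Each such interval lies in one of $O(1/\varepsilon)$ fixed intervals of length $1-\frac32\varepsilon$. The mean number of stamps in any of these is at most $L-\varepsilon n/4$. By Chernoff's bound, the stamps fail to be good with probability at most $C\varepsilon^{-1}e^{-c\varepsilon^2n}\le n^{-3}$.

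Suppose the stamps are good and exactly $t$ of them are less than $s$. Then the edges open at time $s$ are among $e_{t+1},\dots,e_{t+L}$. So any strategy that looks at and moves along open edges during $[0,\delta]$ can be carried out by walkers in the first $n$ steps. Goodness depends only on the auxiliary randomness, and if it fails we make no moves. This costs at most $n^{-2}$ expected mergers, which is negligible compared with $1/Q$. We may therefore work in continuous time.

*Embedding the trees.* Fix a batch of $q$ piles, where $2\le q\le Q$. Each of them follows (R1)–(R3) with budget $B$, and their starting vertices count as used. The batch uses at most $qB\le\varepsilon n$ vertices in all. Let the *pool* be the $\beta n$ smallest vertices not yet used by the batch.

Whenever the rules ask for the children of a vertex $u$ with stamps in some interval, scan that interval from left to right for edges between $u$ and the current pool. Each vertex found becomes used at once, and the pool is updated.

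The rules never scan the same vertex twice at the same stamp, and a pair is only scanned while exactly one of its endpoints is used. So no pair is examined twice at the same stamp. Since the pool always has $\beta n$ vertices, each scan produces a Poisson process of rate $\beta$, independent of everything seen before. It follows that the $q$ piles perform independent copies of the process on the infinite tree, on disjoint sets of vertices. Given all the scans, the unexamined parts of the Poisson processes retain their original law.

*Contacts.* Two piles $a,b$ are *in contact* at time $s$ if both are ready and an edge between their cores has stamp $s+\ell$. If both endpoints of a pair are used by time $s_0$, then the scans never examine that pair at stamps beyond $s_0+\ell$. So, given the scans, the contacts of different pairs $\{a,b\}$ form independent Poisson processes. The mean number of contacts of $a$ and $b$ is at least $\rho O_{ab}$, where $O_{ab}\le1$ is the length of time for which both are ready. By independence, Cauchy–Schwarz and Lemma 4.4,
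$$EO_{ab}=\int_0^\delta P[\text{ready at time }s]^2\,ds\ge c_1^2 .$$

Consider the graph on the batch which joins piles that have a contact. Thin it so that, given the scans, $\{a,b\}$ is present with probability exactly $1-e^{-\rho O_{ab}}$. Then $\{a,b\}$ is an isolated edge of the thinned graph with conditional probability at least
$$\tfrac12\rho O_{ab}(1-2q\rho)\ge\tfrac14\rho O_{ab}.$$
So the contact graph has a matching of expected size at least $cq^2/Q$.

At each contact between two piles that have not yet merged in this round, move one pile across to the other, and let it follow that pile afterwards. All scans continue as though nothing had happened. The mergers form a maximal matching of the contact graph, which has at least half the size of any other matching. So the batch has at least $cq^2/Q$ mergers in expectation.

If $m\le Q$, use one batch. Otherwise use $\lfloor m/Q\rfloor$ disjoint batches of size $Q$. Each batch runs its own scans and ignores the others, and we add the expectations. ∎

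*Proof of Lemma 4.1.* Repeat Lemma 4.5 on successive blocks of $n$ pairs. The positions at the start of a round are independent of the pairs in that round.

Let $\varphi(m)=\log m+Q(1-1/m)$. If a round takes $m\ge2$ piles to $m'$ piles, then concavity gives
$$E[\varphi(m)-\varphi(m')]\ge\Bigl(\frac1m+\frac Q{m^2}\Bigr)E[m-m']\ge c .$$
Since $0\le\varphi\le\log n+Q$, optional stopping bounds the expected number of rounds by $C(\log n+Q)$. ∎

*Proof of the upper bound in Theorem 1.1.* Let $\varepsilon=\max(1-2L/n,\,C_1n^{-1/4})$. If $\varepsilon\le\delta$, combine Lemmas 3.2 and 4.1. If $\varepsilon>\delta$, combine Lemmas 3.2 and 2.1, and note that $n^2\le\delta^{-4}n^2\varepsilon^4$. ∎

## 5. Lower bound

Fix any coupling with lookahead $L$, started from $X_0=\mathbf 1_1$. Almost surely, all coordinates of $Y_t$ are positive at all times. On the other hand, $X_t$ has a zero coordinate until each of $2,\dots,n$ has been updated. As in [17], the coupon collector estimate gives $T_n(L)\ge cn\log n$.

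It remains to prove that $T_n(L)\ge cn^2\varepsilon^4$ when
$$\varepsilon:=1-2L/n\in[n^{-1/4},1].$$
We first show that no walker can keep to components much larger than $\varepsilon^{-2}$. We then show that a successful coupling must bring two walkers together.

For a graph $\Gamma$ on $[n]$, put $\chi_j(\Gamma)=\frac1n\sum_v|\Gamma[v]|^j$. Call $\Gamma$ *$\eta$-tame* if
$$\chi_1(\Gamma)\le\frac{1.1}\eta,\qquad\chi_j(\Gamma)\le C_3\eta^{1-2j}\ \ (2\le j\le8),\qquad\max_v|\Gamma[v]|\le C_3\eta^{-2}\log n .$$
This property is preserved when edges are deleted or $\eta$ is decreased. The next estimate is standard; see [11] for much finer results.

**Lemma 5.1 (Subcritical graphs).** *For a suitable $C_3$ and all $\eta\in[n^{-1/4},1]$, a graph made of at most $(1-0.99\eta)n/2$ independent uniform pairs is $\eta$-tame with probability at least $1-Cn^{-1/4}$. The bound on the largest component fails with probability at most $n^{-10}$.*

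*Proof.* By Poissonizing the number of pairs, we can embed the graph in an Erdős–Rényi graph $\Gamma$ with edge probability $(1-0.98\eta)/n$, except with probability $e^{-c\sqrt n}$. Comparison with a binomial branching process gives
$$E|\Gamma[v]|\le\frac1{0.98\eta},\qquad P\bigl[|\Gamma[v]|\ge m\bigr]\le Cm^{-1/2}e^{-c\eta^2m}.$$
The tail bound handles the largest component, and it gives $E|\Gamma[v]|^j\le C\eta^{1-2j}$ for $1\le j\le17$.

Given $\Gamma[v]$, the rest of $\Gamma$ is an Erdős–Rényi graph on fewer vertices. So pairs of vertices in different components contribute at most $(E\chi_j)^2$ to $E\chi_j^2$, and
$$\operatorname{Var}\chi_j\le\frac1nE|\Gamma[v]|^{2j+1}\le\frac C{n\eta^3}\,\eta^{2-4j}.$$
Since $n\eta^3\ge n^{1/4}$, Chebyshev's inequality finishes the proof. ∎

Set $H=\lceil\varepsilon n\log^2n\rceil\,\lceil\log n\rceil$.

**Lemma 5.2 (Limits of steering).** *Let $(v_t)_{t\ge t_0}$ be any $(\mathcal F_t)$-adapted walker started at a fixed time $t_0$, and let $W_t=G_t[v_t]$. Then $E|W_t|^5\le C\varepsilon^{-10}$ for all $t\ge t_0+H$.*

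*Proof.* We may assume $L\ge1$. Let $h=\min(L,\lceil\varepsilon n\log^2n\rceil)$. Fix $b\ge t_0+h$, and put $a=b-h$. For $a\le t\le b$, define
$$\Gamma_t=G(b,t+L],\qquad\eta_t=\varepsilon+\frac{2(b-t)}n,\qquad\Phi_t=\sum_{P\subset W_t}|P|^5,$$
where $P$ runs over the components of $\Gamma_t$. Thus $\Gamma_t$ consists of the $(1-\eta_t)n/2$ pairs that are visible at time $t$ and will still be visible at time $b$. Note that $\Phi_b=|W_b|^5$.

Let $R_t\in\mathcal F_t$ be the event that $G_s$ is $\varepsilon$-tame and $\Gamma_s$ is $\eta_s$-tame for all $a\le s\le t$. Round the endpoints of all these windows outwards to multiples of $\lceil\varepsilon n/1000\rceil$. Only $O(\log^2n)$ different windows result, and rounding adds at most $\varepsilon n/250$ pairs to a window. So Lemma 5.1 gives
$$P[R_b^c]\le Cn^{-1/4}\log^2n.\tag{5.1}$$

Let $t<b$. If $e_{t+L+1}$ does not meet $W_t$, then $\Phi_{t+1}\le\Phi_t$. If $e_{t+L+1}=\{u,z\}$ with $u\in W_t$, then $W_{t+1}\subset W_t\cup G_t[z]$. In that case, whatever the walker does,
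$$\Phi_{t+1}-\Phi_t\le\bigl(|\Gamma_t[u]|+|\Gamma_t[z]|\bigr)^5-|\Gamma_t[u]|^5+\sum_{P\subset G_t[z]}|P|^5 .$$
By (L2), the new pair is uniform given $\mathcal F_t$. Summing over $u\in W_t$ and $z\in[n]$ gives
$$E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\le\frac2{n-1}\Bigl[\sum_{P\subset W_t}\sum_{j=1}^5\binom5j|P|^{6-j}\chi_j(\Gamma_t)+\frac{|W_t|}n\sum_z|G_t[z]|\,|\Gamma_t[z]|^4\Bigr].$$

We bound these terms on $R_t$, writing $\eta=\eta_t$. The term $j=1$ is at most $5.5|P|^5/\eta$. With $y=\eta^2|P|$, the terms $j\ge2$ add up to at most
$$C\eta^{-11}(y+y^2+y^3+y^4)\le\eta^{-11}(0.1y^5+Cy)=0.1|P|^5/\eta+C|P|\eta^{-9}.$$
By Cauchy–Schwarz, the last term is at most
$$|W_t|\,\chi_2(G_t)^{1/2}\chi_8(\Gamma_t)^{1/2}\le C|W_t|\,\varepsilon^{-3/2}\eta^{-15/2}.$$
Since $\eta\ge\varepsilon$, we find that on $R_t$,
$$E[\Phi_{t+1}\mid\mathcal F_t]\le\Bigl(1+\frac{12}{n\eta_t}\Bigr)\Phi_t+\frac Cn\,\varepsilon^{-3/2}\eta_t^{-15/2}|W_t| .$$

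Now $\eta_{t+1}=\eta_t-2/n$, so $\eta_{t+1}^6\bigl(1+\frac{12}{n\eta_t}\bigr)\le\eta_t^6$. Also $\frac1n\sum_{t=a}^{b-1}\eta_t^{-3/2}\le\varepsilon^{-1/2}$. Multiply the last display by $\eta_{t+1}^6$, take expectations on $R_t$, and sum over $t$. This gives
$$\varepsilon^6E[\Phi_b;R_b]\le\eta_a^6E[\Phi_a;R_a]+C\varepsilon^{-2}\max_{a\le t<b}E|W_t| .\tag{5.2}$$

If $h=L$, then $\Gamma_a$ has no edges and $\eta_a^6\Phi_a=|W_a|$. Otherwise $\eta_a\ge\varepsilon\log^2n$, and on $R_a$ we have
$$\eta_a^6\Phi_a\le\eta_a^6\,(C_3\eta_a^{-2}\log n)^4|W_a|\le C\varepsilon^{-2}|W_a| .$$
In both cases the first term on the right of (5.2) is absorbed by the second.

Put $x_t=E(\varepsilon^2|W_t|)^5$. By (5.1) and the last assertion of Lemma 5.1, the event $R_b^c$ contributes $o(1)$ to $x_b$. So (5.2) and Jensen's inequality give
$$x_b\le C\max\Bigl(1,\ \max_{b-h\le t<b}x_t\Bigr)^{1/5}\qquad\text{for all }b\ge t_0+h .$$
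Start from the trivial bound $x_t\le n^5$ and iterate. For $t\ge t_0+jh$ we obtain $x_t\le C^{5/4}(n^5)^{5^{-j}}$. Taking $j=\lceil\log n\rceil$ proves the lemma. ∎

We now find walkers inside the coupling. Some care is needed, because $Y$ may use different pairs from $X$. The graphs $G_t$ are always built from the pairs of $X$.

A pair *crosses* a set $S\subset[n]$ if exactly one of its endpoints lies in $S$. Call $S$ *settled* at time $t$ if $w(S,X_t)=w(S,Y_t)$ and none of the pairs $e_s,e'_s$ with $t<s\le t+L$ crosses $S$. The settled sets include $[n]$, and they are closed under disjoint unions and under differences of nested sets.

A component of $G_t$ that is not settled is *charged*. Let $N_t$ be the number of charged components. The closure properties show that $N_t\ne1$. There is a *collision* at time $t$ if $e_{t+L+1}$ joins two different charged components of $G_t$.

**Lemma 5.3 (Persistence of charge).** *Almost surely, the following hold.*

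1. *A component of $G_t^+$ that contains exactly one charged component of $G_t$ contains a charged component of $G_{t+1}$. Hence $N_{t+1}\ge N_t-2$, and $N_{t+1}\ge N_t$ unless there is a collision at time $t$.*
2. *We have $N_0\ge2$. If $\tau<\infty$, then $\tau>L$ and $N_{\tau-L}=0$.*

*Proof.* Almost surely, for all $t$ and $S$,
$$e'_{t+1}\text{ crosses }S\quad\Longrightarrow\quad w(S,Y_{t+1})\ne w(S,X_t).\tag{5.3}$$
Indeed, $Y_t$ has positive coordinates. So for each $S$ and each crossing pair, equality holds for at most one value of $\lambda'_{t+1}$. These finitely many values are $\mathcal F_t$-measurable, while $\lambda'_{t+1}$ is uniform given $\mathcal F_t$.

For (1), let $S$ be a component of $G_t^+$ containing no charged component of $G_{t+1}$. Then $S$ is settled at time $t+1$, and $e_{t+1}$ does not cross it. So
$$w(S,Y_{t+1})=w(S,X_{t+1})=w(S,X_t).$$
By (5.3), $e'_{t+1}$ does not cross $S$ either, and so $S$ is settled at time $t$. By the closure properties, $S$ cannot contain exactly one charged component of $G_t$.

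For (2), note that $L<n/2$, so $G_0$ is disconnected. Each of its components $S$ has $w(S,X_0)\in\{0,1\}$ and $0<w(S,Y_0)<1$, and is therefore charged. Each step makes at most one more coordinate of $X$ positive, so $\tau\ge n-1>L$.

Finally, let $S$ be a component of $G_{\tau-L}$. Then $w(S,X_t)$ is constant for $\tau-L\le t\le\tau$. If some $e'_s$ with $\tau-L<s\le\tau$ crossed $S$, then (5.3), applied to the last such $s$, would give $w(S,Y_\tau)\ne w(S,X_\tau)$. So none does, and $S$ is settled at time $\tau-L$. ∎

*Proof of the lower bound in Theorem 1.1.* Let $T\le n^2\varepsilon^4$ and $\sigma=\min\{t:N_{t+1}=0\}$. By Lemma 5.3, $\tau\le T$ implies that $\sigma<T$, that $N_\sigma=2$, and that there is a collision at time $\sigma$.

By Lemma 5.1, outside an event of probability $o(1)$, all components of $G_0,\dots,G_T$ have at most $C_3\varepsilon^{-2}\log n$ vertices. Call a time $t$ *flagged* if $G_t$ satisfies this bound, $N_t\le4$, and there is a collision at time $t$. By (L2),
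$$P[t\text{ is flagged}\mid\mathcal F_t]\le\theta:=\frac{C\log^2n}{n^2\varepsilon^4}.$$
Outside the exceptional event, $\sigma$ is flagged whenever $\sigma<T$. We distinguish three cases.

*Case 1: $\sigma<H$.* This has probability at most $H\theta\le C\log^5n/(n\varepsilon^3)=o(1)$.

*Case 2: $\sigma\ge H$, and there is a collision in $[\sigma-H,\sigma)$.* Let $s$ be the last one. Then $N_{s+1}\le N_\sigma=2$, so $N_s\le4$ and $s$ is flagged. The probability of two flagged times before $T$, within $H$ of each other, is at most $TH\theta^2\le C\log^7n/(n\varepsilon^3)=o(1)$.

*Case 3: $\sigma\ge H$, and there is no collision in $[\sigma-H,\sigma)$.* On $[\sigma-H,\sigma]$, the sequence $N_t$ is then nondecreasing and avoids $0$ and $1$. So it equals $2$ throughout.

For each fixed $t\ge H$, define two walkers started at time $t-H$ as follows. Place them in different charged components if possible, and at vertex $1$ otherwise. At each step, move each walker to a charged component if it can reach one, and otherwise leave it where it is. These walkers are adapted.

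If Case 3 holds with $\sigma=t$, then by Lemma 5.3(1) their components $W_t,W'_t$ are the two charged components at time $t$, and $e_{t+L+1}$ joins them. By (L2), Hölder's inequality and Lemma 5.2, this has probability at most
$$\frac{E\bigl[|W_t|\,|W'_t|\bigr]}{\binom n2}\le\frac C{n^2\varepsilon^4}.$$

Summing over $t<T$ and adding the other cases,
$$P[\tau\le T]\le\frac{CT}{n^2\varepsilon^4}+o(1),$$
uniformly over $\varepsilon\in[n^{-1/4},1]$ and over all couplings with lookahead $L$. For $T\le cn^2\varepsilon^4$ with $c$ small, the right side is less than $\frac34$. This completes the proof of Theorem 1.1. ∎

If the two chains use the same pairs, then (5.3) is not needed. For such couplings, the lower bound therefore holds even when all the variables $\lambda_t,\lambda'_t$ may be chosen in advance, provided that $e_{t+L+1}$ remains independent of $\mathcal F_t$.

## 6. Closely related walks

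Fix $\alpha>0$, and let $\lambda_t$ have the Beta$(\alpha,\alpha)$ law. This gives the Gibbs sampler for the symmetric Dirichlet$(\alpha)$ distribution.

Kac's walk on the unit sphere of $\mathbb R^n$ is closely related. Its squared coordinates follow this sampler with $\alpha=\frac12$, and the two updated coordinates receive independent fair signs. We define lookahead for Kac's walk by revealing these signs together with $\lambda_t$.

**Theorem 6.1 (Dirichlet samplers and Kac's walk).** *Theorem 1.1 holds for the Dirichlet$(\alpha)$ sampler, with constants depending on $\alpha$. It also holds for Kac's walk on the sphere.*

*Proof.* Section 4 concerns only the pairs. Section 5 uses only that $\lambda_t$ has no atoms and that stationary states have positive coordinates. So for the Dirichlet sampler it suffices to check Lemma 3.2.

Let $\kappa=2E\lambda_t^2=(\alpha+1)/(2\alpha+1)<1$ and $d=X_{t-1}-Y_{t-1}$. Under the proportional coupling, an update at $\{i,j\}$ changes $\|d\|_2^2$ by $\kappa(d[i]+d[j])^2-d[i]^2-d[j]^2$ on average. Since $\sum_id[i]=0$, each step multiplies $E\|d\|_2^2$ by at most $1-2(1-\kappa)/n$. So a burn-in of $O(n\log n)$ steps makes $\|D_0\|_1$ smaller than any prescribed power of $1/n$, with high probability.

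Put $\nu=\min(\alpha,1)$. Consider two Beta$(\alpha,\alpha)$ laws, one scaled to $[0,y]$ and the other to an interval whose endpoints differ from these by at most $\xi$. They are within $C_\alpha(\xi/y)^\nu$ in total variation. For $\alpha\ge1$, this holds because the density has bounded variation. For $\alpha<1$, it follows by discarding neighbourhoods of size $2\xi$ of the endpoints and integrating the derivative of the density over the rest.

Now $y_t$ has the Beta$(2\alpha,(n-2)\alpha)$ law, so $Ey_t^{-\nu}\le C_\alpha n$. With a long enough burn-in, the probability of a failure in $n^3$ steps is again $o(1)$. This proves the claim for the Dirichlet sampler.

For Kac's walk, any coupling with lookahead $L$ induces one for the squared coordinates, which gives the lower bound. For the upper bound, couple the squared coordinates as above, and use the same signs in both walks. With high probability every coordinate is updated during the burn-in. After that, equality of the squares implies equality of the walks. ∎

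## References

[1] Aldous, D. and Fill, J. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph.

[2] Aldous, D. and Pitman, J. (1998). Tree-valued Markov chains derived from Galton–Watson processes. *Ann. Inst. H. Poincaré Probab. Statist.* **34**.

[3] Berestycki, N. and Şengül, B. (2019). Cutoff for conjugacy-invariant random walks on the permutation group. *Probab. Theory Related Fields* **173**. arXiv:1410.4800.

[4] Bertoin, J., Curien, N. and Kortchemski, I. (2018). Random planar maps and growth-fragmentations. *Ann. Probab.* **46**.

[5] Blumberg, O. (2011). A coupling argument for the random transposition walk. arXiv:1109.3915.

[6] Burton, R. and Kovchegov, Y. (2006). Mixing times via super-fast coupling. arXiv:math/0609568.

[7] Chen, Q., Liu, J., Qin, M., Schulman, L. J., Song, F., Yao, P. and Zhao, M. (2026). A tale of two walks: from Kac to KMP and back. arXiv:2609.38044.

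[8] Griffeath, D. (1975). A maximal coupling for Markov chains. *Z. Wahrsch. Verw. Gebiete* **31**.

[9] Hayes, T. and Vigoda, E. (2003). A non-Markovian coupling for randomly sampling colorings. *Proc. 44th IEEE Symposium on Foundations of Computer Science.*

[10] Jain, V. and Mizgerd, C. (2026). Total variation cutoff for Kac's walk on the sphere. arXiv:2607.13401.

[11] Janson, S. and Luczak, M. (2008). Susceptibility in subcritical random graphs. *J. Math. Phys.* **49**.

[12] Meir, A. and Moon, J. W. (1970). The distance between points in random trees. *J. Combin. Theory* **8**.

[13] Pillai, N. S. and Smith, A. (2017). Kac's walk on $n$-sphere mixes in $n\log n$ steps. *Ann. Appl. Probab.* **27**.

[14] Roberts, M. I. and Şengül, B. (2018). Exceptional times of the critical dynamical Erdős–Rényi graph. *Ann. Appl. Probab.* **28**. arXiv:1610.06000.

[15] Rossignol, R. (2021). Scaling limit of dynamical percolation on critical Erdős–Rényi random graphs. *Ann. Probab.* **49**. arXiv:1710.09101.

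[16] Smith, A. (2013). Analysis of convergence rates of some Gibbs samplers on continuous state spaces. *Stochastic Process. Appl.* **123**. arXiv:1108.5415.

[17] Smith, A. (2014). A Gibbs sampler on the $n$-simplex. *Ann. Appl. Probab.* **24** 114–130. arXiv:1107.5829.
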